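# How Many Factors Can Be Counted from the Spectrum of Zero-Filled Data?

Claude

*Autonomous unpublished manuscript*

## Abstract

The number of factors in incomplete high-dimensional data is often estimated from the eigenvalues of the zero-filled sample covariance matrix. We determine the exact limit of this approach in a Gaussian model with known isotropic noise and boundedly many factors of bounded strength, each of which loads on a single feature or is delocalized. Entries are missing completely at random at finitely many known feature-specific rates, $d/n\to\gamma\ne1$, and critical parameter values are excluded. We characterize the pairs of models whose joint eigenvalue laws are mutually contiguous. This yields the largest number of factors that an eigenvalue-based estimator can report if it asymptotically never overestimates, and an explicit estimator attains that number. The thresholding estimator MATE of Zeng, Zeng and Zhu attains it for all models exactly when the noise spectrum has one bulk component. Otherwise, any fixed number of factors can be counted in models that have no outlying eigenvalue. The main tool is a total variation approximation of the entire spectrum by that of a matrix with an independent Gaussian component, although the law of the zero-filled matrix is singular.

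## 1 Introduction

Choosing the number of latent factors is the first step in fitting a factor model. When the dimension $d$ is comparable to the sample size $n$, a weak factor raises the top of the sample spectrum only if its strength passes a threshold (Baik, Ben Arous and Péché, 2005; Bai and Yao, 2012). Missing observations move this threshold (Nadakuditi, 2014; Cheng, Li, Yin and Zhang, 2026). Zeng, Zeng and Zhu (2026) call a factor *identifiable* if it produces an eigenvalue beyond the rightmost noise edge of the zero-filled sample covariance matrix. Their Missingness-Adaptive Thresholding Estimator (MATE) counts these eigenvalues. They establish consistency for a diagonal population covariance and remark that their threshold cannot be moved. This leaves open whether another function of the eigenvalues can count more.

Two lines of work bear on the question. The first finds information away from the top edge. Sample eigenvalues split among bulk components in exactly predictable numbers (Bai and Silverstein, 1999), outliers can appear in interior gaps (Nadakuditi, 2013), and linear spectral statistics have power against weak spikes in non-white noise (Dobriban, 2017). The second gives lower bounds against all eigenvalue-based tests in Gaussian models with an orthogonally invariant null (Onatski, Moreira and Hallin, 2013; Perry, Wein, Bandeira and Moitra, 2018; Johnstone and Onatski, 2020). Those arguments do not apply to zero-filled data, whose entries have an atom at zero and whose law is not rotation invariant. Nor can one bound the likelihood ratio of the full data: in the diagonal model, the row variances reveal every factor of fixed strength.

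This paper makes three contributions. They concern the Gaussian model of Section 2, with known noise level and feature-specific observation rates, bounded single-feature or delocalized loadings, $\gamma\neq1$, and no critical parameters.

1. We show that the eigenvalues determine the population outliers to order $n^{-1/2}$ and the number of population eigenvalues attached to each bulk component. Up to contiguity, they determine nothing else.
2. We derive the exact number of factors that can be counted without overestimation, and attain it by thresholding at every bulk edge. The gain over MATE can be arbitrarily large.
3. We prove that the spectrum of a zero-filled matrix is within $O(1/n)$ in total variation of the spectrum of a matrix with a Gaussian component of constant size.

The proof of the third result borrows the reverse heat flow of Erdős, Péché, Ramírez, Schlein and Yau (2010), the moment matching of Tao and Vu (2011), and the combination of splitting and Malliavin calculus used by Bally and Caramellino (2019). To deal with the atom, we show that the gradient of any spectral function can be recovered stably from a random subset of its entries. This step is modeled on sampling arguments in matrix completion (Candès and Recht, 2009).

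**Organization.** Section 2 describes the model. Section 3 states the results and gives examples, and Section 4 discusses their scope. The Appendix contains the proofs and technical lemmas.

## 2 Model setting

**Notations.** We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\sharp$ for cardinality. For a $d\times n$ matrix $X$, the vector $s(X)$ lists its $d\wedge n$ singular values in decreasing order. The letter $Z$ denotes an independent $d\times n$ standard Gaussian matrix. Two sequences of laws are *mutually contiguous* if the same sequences of events have vanishing probability under both. An event has *overwhelming probability* if its complement has probability $O(n^{-A})$ for every $A$.

### 2.1 Factor model with missing data

We scale the noise variance to one and consider
$$X=\Lambda F+\operatorname{diag}(\sigma_1,\dots,\sigma_d)E,\qquad X^o=X\circ B,\qquad S_n^o=\frac1nX^oX^{o\top}.$$
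The matrices $F,E,B$ are independent and have independent entries. Those of $F$ and $E$ are standard Gaussian, and $B_{ab}\sim{\rm Bernoulli}(P_a)$. Put $P=\operatorname{diag}(P_a)$, and let $\hat\lambda_1^o\ge\dots\ge\hat\lambda_d^o$ be the eigenvalues of $S_n^o$.

**Assumption 2.1.** There are fixed known rates $0<p_1<\dots<p_K\le1$, and $d_k$ features have rate $p_k$. The ratios $\gamma_k=d_k/n$ converge to positive limits with sum $\gamma\neq1$.

**Assumption 2.2.** We have $\sigma_a=1$ outside a set $\mathcal R$ of bounded size, and $1<\sigma_a\le C$ on $\mathcal R$. The matrix $\Lambda$ has boundedly many columns, and its rows satisfy $\sum_a|\Lambda_a|^4\le C/n$.

The population covariance is $\Sigma=\operatorname{diag}(\sigma_a^2)+\Lambda\Lambda^\top$, and the number of factors is $r=\operatorname{rank}(\Sigma-I_d)$. Each $a\in\mathcal R$ carries a *coordinate factor* of strength $\sigma_a^2-1$. The columns of $\Lambda$ are *delocalized factors*. The diagonal model of Zeng, Zeng and Zhu (2026) is the case $\Lambda=0$.

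### 2.2 Spiked structure

Up to $O(n^{-1/2})$ in operator norm, a column of $X^o$ has covariance
$$T=P\operatorname{diag}(\sigma_a^2)+P\Lambda\Lambda^\top P .$$
Denote the eigenvalues of $T$ by $\tilde\lambda_1\ge\dots\ge\tilde\lambda_d$, and define
$$\psi(\alpha)=\alpha+\sum_k\frac{\gamma_kp_k\alpha}{\alpha-p_k},\qquad \psi'(\alpha)=1-\sum_k\frac{\gamma_kp_k^2}{(\alpha-p_k)^2}.$$
The set $\{\psi'<0\}\cup\{p_1,\dots,p_K\}$ is a union of disjoint intervals $(\alpha_l^-,\alpha_l^+)$, $1\le l\le L$, listed from left to right. We call them *bands*. The $l$-th band corresponds to the bulk component $[v_l^-,v_l^+]$ of the sample spectrum, where $v_l^\pm=\psi(\alpha_l^\pm)$. An eigenvalue $\tilde\lambda_j$ outside all bands is a *population outlier*.

**Assumption 2.3.** The real zeros of $\lim_n\psi'$ are simple, and all $\tilde\lambda_j$ stay at a fixed positive distance from the points $\alpha_l^\pm$.

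The rates and block sizes are held fixed throughout. A *model* is a sequence $(\sigma,\Lambda)$ satisfying these assumptions.

### 2.3 Identifiable factors

For each band, count the population eigenvalues that the factors push past its right end:
$$r^{(l)}=\sharp\{j:\tilde\lambda_j>\alpha_l^+\}-\sharp\{a:P_a>\alpha_l^+\},\qquad r_*=\max_{l\le L}r^{(l)} .$$
Since $T-P$ is positive semidefinite of rank $r$, we have $0\le r^{(l)}\le r$. For diagonal $\Sigma$, the last count $r^{(L)}$ is the number $r_1$ of identifiable factors in Zeng, Zeng and Zhu (2026).

## 3 Estimating the number of factors

### 3.1 Thresholding at every bulk edge

The sample version of $r_*$ is
$$\hat r_*=\max_{l\le L}\Big[\sharp\{j:\hat\lambda_j^o>v_l^++\epsilon_n\}-\sharp\{a:P_a>\alpha_l^+\}\Big].\tag{3.1}$$
The term $l=L$ is MATE.

**Theorem 3.1.** *Under Assumptions 2.1–2.3, let $\epsilon_n\to0$ and $\sqrt n\,\epsilon_n\to\infty$. With probability tending to one, the $l$-th term in (3.1) equals $r^{(l)}$ for every $l$. In particular, $\mathbb P\{\hat r_*=r_*\}\to1$.*

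### 3.2 The lower bound

**Definition 1.** Two models are *equivalent* if there is a constant $C$ such that, for all large $n$ and all $j$, either $\tilde\lambda_j$ and $\tilde\lambda_j'$ lie in the same band or $|\tilde\lambda_j-\tilde\lambda_j'|\le Cn^{-1/2}$.

**Theorem 3.2.** *For two models satisfying Assumptions 2.1–2.3, the laws of $(\hat\lambda_1^o,\dots,\hat\lambda_d^o)$ are mutually contiguous if and only if the models are equivalent.*

The eigenvalues are observed exactly here, so the result covers gaps and all other microscopic statistics.

**Theorem 3.3.** *Under Assumptions 2.1–2.3, let $\tilde r$ be any function of the eigenvalues of $S_n^o$ and the constants $n,d_k,p_k$. Suppose that $\mathbb P\{\tilde r>r\}\to0$ in every model with only delocalized factors. Then $\mathbb P\{\tilde r>r_*\}\to0$ in every model.*

**Remark 3.1.** If $L=1$, then $\hat r_*$ is MATE, which is therefore optimal among all these estimators. This includes homogeneous missingness. If $L\ge2$, place $r$ coordinate factors in the first block with $p_1\sigma_a^2=p_K$. There are no outliers and MATE tends to zero, whereas $\hat r_*$ tends to $r$.

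**Example 3.1.** Example 3.2 of Zeng, Zeng and Zhu (2026) has $\gamma=0.25$, two equal blocks with rates $(0.4,0.9)$, and $\Sigma=\operatorname{diag}(5,4,2.4,1,\dots,1)$. MATE finds two factors. The minimum of $1-\psi'$ between the two rates is
$$\frac{\gamma}{2}\cdot\frac{(0.4^{2/3}+0.9^{2/3})^3}{0.5^2}\approx6.42\,\gamma\approx1.60,$$
so there is one band. It contains $\tilde\lambda_3=0.96$, and deleting the third factor gives an equivalent model. No function of the eigenvalues consistently distinguishes these two diagonal models.

**Example 3.2.** Keep these rates and take $\gamma=0.1$, so that there are two bands. For any fixed $r$, put $r$ factors in the first block. They may be coordinate factors with $\sigma_a^2=2.25$, or delocalized factors with $\Lambda^\top\Lambda=3.125\,I_r$. In both cases, $r$ population eigenvalues move from $0.4$ to $0.9$. Thus MATE reports no factor and (3.1) reports all $r$.

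**Example 3.3.** Let $K=2$ and $\lim\gamma_2<1$. A single factor of strength $\rho$ in the first block gives the population eigenvalue $p_1+p_1\rho$ if it is a coordinate factor, and $p_1+p_1^2\rho$ if it is delocalized. In both cases, the threshold strength for MATE exceeds that for $\hat r_*$ by the factor $(\alpha_L^+-p_1)/(\alpha_1^+-p_1)$. As $p_1\to0$, we have $\alpha_L^+>p_2$ and $\alpha_1^+/p_1\to1+\sqrt{\gamma_1/(1-\gamma_2)}$. The improvement is therefore of order $1/p_1$.

### 3.3 A Gaussian component in the spectrum

The next result replaces the rotation invariance that zero-filling destroys.

**Theorem 3.4.** *Let $d/n$ be bounded above and below. Let $X^o$ have independent entries with laws $(1-P_a)\delta_0+P_a\mathcal N(m_{ab},\sigma_a^2)$, where $P_a\ge c>0$, $1\le\sigma_a\le C$ and $|m_{ab}|\le n^{-1/5}$. For every sufficiently small fixed $\tau>0$, there is a matrix $X^\tau$ with independent entries such that*
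$$d_{\rm TV}\big(s(X^o),\,s(X^\tau+\sqrt\tau Z)\big)=O(1/n).$$

## 4 Conclusion and discussion

In the setting studied here, the optimal eigenvalue-based count is obtained by comparing the number of eigenvalues above each bulk component with its value under pure noise. Further progress requires other information, such as row variances, eigenvectors or reweighted covariance matrices.

Our lower bound does not cover estimators that also use the realized mask. We have also not treated sample-specific missingness, $\gamma=1$, critical or diverging strengths, or loadings concentrated on several features.

# Appendix

## A.1 Proof of main results

We write $e=(a,b)$ for a matrix position, $E_e$ for the matrix unit, and $\partial_e$ for the corresponding derivative. A function of $s(X)$ is called *invariant*. For invariant $f$, the function $f_u(X)=\mathbb Ef(X+\sqrt uZ)$ is also invariant. By this mollification, total variation between laws of singular values can be tested on smooth invariant functions with bounded derivatives and values in $[0,1]$. We call these *test functions*.

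**Conditioning on the factors.** Put $m=\Lambda F$. By Assumption 2.2, the bounds
$$\max_e|m_e|\le n^{-1/5},\quad \sum_em_e^4\le C,\quad\sum_em_e^2\le Cn,\quad\|FF^\top/n-I\|\le Cn^{-1/2}\tag{A.1}$$
hold with probability arbitrarily close to one when $C$ and $n$ are large. We treat $F$ as a deterministic sequence satisfying (A.1). The entries of $X^o$ are then independent, with laws $\mu_e=(1-P_a)\delta_0+P_a\mathcal N(m_e,\sigma_a^2)$.

This suffices for contiguity. Events with vanishing probability in one model have vanishing conditional probability along some such sequence. Conditional contiguity transfers this to every such sequence in the other model, hence uniformly over (A.1).

**Modified entry laws.** Fix the integer $J$ of Lemma A.2. For small $h>0$, let $q_h$ be the polynomial of degree at most $J$ with
$$\int_{-1}^1q_h=0,\qquad\int_{-1}^1y^jq_h(y)\,dy=\mathbb E(\mathrm ihg)^j\quad(1\le j\le J),$$
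where $g$ is standard Gaussian. These moments are real and $O(h^2)$. Hence $w_h(x)=h^{-1}q_h(x/h)\mathbf 1\{|x|\le h\}$ satisfies $|w_h|\le Ch$. Define
$$\pi_e^h=(1-P_a)(\delta_0+w_h)+P_a\mathcal N(m_e,\sigma_a^2-h^4),\qquad\mu_e^h=\pi_e^h*\mathcal N(0,h^4),$$
and $\pi^0_e=\mu_e^0=\mu_e$. For small $h$, half of the Gaussian term dominates $|w_h|$. These are therefore uniformly sub-Gaussian probability laws, and
$$\tfrac12P_a\mathcal N(m_e,\sigma_a^2)\le\mu_e^h\le C_h\mathcal N(m_e,\sigma_a^2),\tag{A.2}$$
where the upper bound requires $h>0$. For independent standard Gaussians, $\mathbb E(g+\mathrm ig')^j=0$ when $j\geq1$. Thus $\mu_e^h$ and $\mu_e$ have the same first $J$ moments.

For $\tau=h^4$, let $X^\tau$ have independent entries with laws $\pi_e^h$. The case $\tau=0$ is $X^o$. These entries have mean $P_am_e$ and variance $P_a\sigma_a^2-\tau+O(m_e^2)$. Center them and rescale them to variance $t_a=P_a-\tau$, obtaining a matrix $W$. By (A.1),
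$$|X^\tau-\widetilde X|=O_P(1),\qquad\widetilde X=DW+P\Lambda F,\qquad D^2=\operatorname{diag}\Big(\frac{P_a\sigma_a^2-\tau}{P_a-\tau}\Big).\tag{A.3}$$
Mirsky's inequality gives $|s(X^\tau)-s(\widetilde X)|=O_P(1)$.

### Proof of Theorem 3.1

Apply Lemma A.6 with $\tau=0$. The images of the population outliers under $\psi$ stay away from all bulk edges. Thus, with probability tending to one, $\hat\lambda_j^o>v_l^++\epsilon_n$ exactly when $\tilde\lambda_j>\alpha_l^+$. ∎

### Proof of Theorem 3.4

Put $\eta=n^{-1/250}$, $h_n=\eta^2$, $u=h_n^4$ and $k_0=750$, so that $\eta^{k_0}=n^{-3}$. Fix a test function $f$.

*Step 1: a small Gaussian component.* Replace the laws $\mu_e$ by $\mu_e^{h_n}$ one at a time. Their difference is
$$(1-P_a)\big[(\delta_0+w_{h_n})*\mathcal N(0,u)-\delta_0\big].$$
It annihilates polynomials of degree less than $k_0$, and its $k_0$-th absolute moment is $O(h_n^{k_0})$. By Lemma A.2, each replacement changes $\mathbb Ef$ by $O(n^{-3}+(h_n/\eta)^{k_0})=O(n^{-3})$.

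*Step 2: enlarging the component.* It remains to compare $\mathbb Ef_u$ under the entry laws $\pi_e^{h_n}$ and $\pi_e^h*\mathcal N(0,\tau-u)$. These have the same first $J$ moments, since they do so after convolution with $\mathcal N(0,u)$. We again replace one entry at a time.

Take the operator $\Pi$ of Lemma A.1 at scale $\eta'=\eta^{10}=n^{-1/25}$, and put $V=\Pi E_e$. Then $\partial_ef_u=\langle\nabla f_u,V\rangle$ everywhere. By Lemma A.1(b,c), with overwhelming probability over the other entries,
$$\|\nabla^jV\|\le C\eta'^{(j+1)/2}\quad(0\le j\le k_0)\qquad\text{whenever }|X_e|\le\log n.$$
Here derivatives are normed as multilinear maps. At such points, we claim that
$$\|\nabla^j\partial_e^kf_u\|\le Cu^{-j/2}(\eta'/u)^{k/2}\qquad(j+k\le k_0).$$
For $k=0$, differentiate the Gaussian kernel. The induction step follows by applying $\nabla^j$ and the Leibniz rule to
$$\partial_e^{k+1}f_u=\sum_{i=0}^k\binom ki\langle\nabla\partial_e^{k-i}f_u,\partial_e^iV\rangle.$$
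Since $\eta'/u=\eta^2$, we obtain $|\partial_e^{k_0}f_u|\le Cn^{-3}$. Taylor's formula shows that each replacement costs $O(n^{-3})$, with values $|X_e|>\log n$ contributing negligibly. Summing over the $dn$ entries in both steps proves the theorem. ∎

### Proof of Theorem 3.2

Suppose the models are not equivalent. Along a subsequence there are indices $j$ for which $\tilde\lambda_j,\tilde\lambda'_j$ are not in a common band and $\sqrt n|\tilde\lambda_j-\tilde\lambda_j'|\to\infty$. We have $j\le d\wedge n$, because any larger index belongs to the first band in both models. By Lemma A.6, $\hat\lambda_j^o$ separates the two laws along this subsequence.

Now suppose the models are equivalent, and fix a small $\tau>0$. Let $Y^0$ be the matrix $X^\tau$ of the model without factors. Construct $X^\tau$, $X'^\tau$ and $Y^0$ by applying quantile functions to one array of independent uniform variables.

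For $a\notin\mathcal R$, this coupling gives $|X_e^\tau-Y_e^0|\le2|m_e|$. Indeed, compare either distribution function at $x+2|m_e|$ with the other at $x$. The Gaussian terms contribute at least the mass of an interval of length $|m_e|$ near $x$. The term $w_h$ contributes at least $-Ch|m_e|\mathbf 1\{|x|\le3\}$, so the difference is nonnegative for small $h$.

Let $Y$ be $W$ with its rows in $\mathcal R$ replaced by those of $Y^0$, and define $Y'$ likewise. Lemma A.7 applies to $(Y,Y^0)$ and $(Y',Y^0)$. Put $s=s(\widetilde X)$ and $s'=s(\widetilde X')$. Let $R$ bound $\sharp\mathcal R$ plus the number of columns of $\Lambda$ in both models. Then $\widetilde X-Y$ has rank at most $R$, so
$$s_{j+R}(Y)\le s_j\le s_{j-R}(Y),\tag{A.4}$$
and similarly for $s'$. In the notation of Lemma A.4, call $j$ *extreme* if $\hat\jmath\le R$.

*Step 1: extreme indices.* We claim that $s_j-s_j'=O_P(1)$ for these boundedly many indices. For population outliers, this follows from Lemma A.6 and equivalence. Otherwise, $\tilde\lambda_j$ and $\tilde\lambda_j'$ lie in the same band $l$, and Weyl's inequalities put $j$ within $O(1)$ of an end of $\mathcal I_l$. Both $s_j^2/n$ and $s_j'^2/n$ are then within $O_P(n^{-1/2})$ of the corresponding edge. Lemma A.6 gives the bound on the outer side, and (A.4) with rigidity gives it on the inner side.

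*Step 2: the other indices.* Let $\xi_j=s_j'-s_j$ for non-extreme $j$, and $\xi_j=0$ otherwise. Rigidity and (A.4) give $|\xi_j|\le n^{\varepsilon-1/6}\hat\jmath^{-1/3}$ for any fixed $\varepsilon>0$. Hence $|\xi|\le n^{1/1000}$ with overwhelming probability.

Divide the non-extreme indices of each $\mathcal I_l$ into consecutive groups $I$ of size between $N$ and $2N$, where $N=\lfloor n^{0.99}\rfloor$. Enlarge the $i$-th group from the nearer end by $R$ indices on both sides. By Lemma A.4, the corresponding singular values of $Y$ and $Y'$ lie in an interval of length
$$\ell_I=C\sqrt n\,(N/n)^{2/3}i^{-1/3}.$$
These lengths satisfy $\sum_I\ell_I^2\le CN$. Summing (A.4) over $I$ and telescoping gives $|\sum_{j\in I}(s_j-s_j(Y))|\le R\ell_I$. Together with Lemma A.7, this yields
$$\Big|\sum_{j\in I}\xi_j\Big|\le2R\ell_I+4n^{1/2-1/70}$$
for all $I$, with probability tending to one. Let $\bar\xi$ be obtained by averaging $\xi$ over each group. Then
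$$|\bar\xi|^2\le\frac CN\sum_I\ell_I^2+C(n/N)^2n^{-1/35}\le C.$$

*Step 3: adding the Gaussian component.* Let $Q_y$ be the law of $s(\operatorname{diag}(y)+\sqrt\tau Z)$. Put
$$y=s(X^\tau),\qquad y'=s(X'^\tau),\qquad y''=y'-(\xi-\bar\xi).$$
By (A.3) and the preceding steps, $|y''-y|=O_P(1)$. Lemma A.3 applies to $y'$ and $y''$ with $\omega=C(N/n)^{1/6}$, so
$$d_{\rm TV}(Q_{y'},Q_{y''})=O_P(n^{1/1000-1/600})=o_P(1).$$
The Cauchy–Schwarz inequality for a Gaussian shift now gives, for every event $A$,
$$Q_{y'}(A)\le o_P(1)+e^{|y''-y|^2/(2\tau)}Q_y(A)^{1/2}.$$
Thus $\mathbb EQ_y(A_n)\to0$ implies $\mathbb EQ_{y'}(A_n)\to0$. By Theorem 3.4 and the invariance of $Z$, these mixtures are within $O(1/n)$ of the two laws of $s(X^o)$. Exchanging the models completes the proof. ∎

### Proof of Theorem 3.3

By Theorem 3.2, it suffices to construct an equivalent model with at most $r_*$ delocalized factors and no coordinate factors.

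For $\alpha$ outside the bands, put
$$\Delta(\alpha)=\sharp\{j:\tilde\lambda_j>\alpha\}-\sharp\{a:P_a>\alpha\}.$$
This function vanishes below the first band and near $+\infty$. It is nonnegative, is nonincreasing on each gap, and has maximum $r_*$. Here the half-line above the last band counts as a gap.

For each $i\le r_*$, define $y_{i1},\dots,y_{iK}$ as follows. Set $y_{ik}=p_k$, unless $p_k$ is the largest rate in a band $l$ with $r^{(l)}\ge i$. In that case, let $y_{ik}$ be the outlier at which $\Delta$ drops below $i$ in the next gap, or $p_{k+1}$ if it never does so there. Then $p_k\le y_{ik}\le p_{k+1}$, with $p_{K+1}=\infty$. Consequently,
$$z_{ik}^2=\frac{\prod_j(y_{ij}-p_k)}{\prod_{j\ne k}(p_j-p_k)}$$
is nonnegative and bounded. By partial fractions, $\operatorname{diag}(p_k)+z_iz_i^\top$ has eigenvalues $y_{i1},\dots,y_{iK}$.

In block $k$, choose orthonormal vectors $u_{1k},\dots,u_{r_*k}$ with entries $O(n^{-1/2})$. Let the $i$-th column of $\Lambda'$ be $\sum_kz_{ik}u_{ik}/p_k$. The resulting perturbations of $P$ act on orthogonal invariant subspaces. Outside the bands, therefore,
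$$\Delta'(\alpha)=\sum_{i,k}\mathbf 1\{p_k\le\alpha<y_{ik}\}=\sum_i\mathbf 1\{\Delta(\alpha)\ge i\}=\Delta(\alpha).$$
The two models have identical outliers and band counts. Every eigenvalue of $T'$ is a rate $p_k$ or an outlier of $T$, so the new model also satisfies Assumption 2.3. ∎

## A.2 Technical lemmas

For a $d\times n$ matrix $Y$, write $\widehat Y=\begin{pmatrix}0&Y\\Y^\top&0\end{pmatrix}$. Given $X$, put $H=\widehat X/\sqrt n$ and $\mathcal AM=HM-MH$. The operator $\mathcal A$ is self-adjoint, and $\mathcal A^2$ preserves the space of matrices $\widehat Y$. Hence
$$\Pi=(1+\mathcal A^2/\eta^2)^{-1}$$
defines a symmetric operator on $\mathbb R^{d\times n}$, depending on $X$, with $0\le\Pi\le1$.

**Lemma A.1.** *(a) If $f$ is smooth and invariant, then $\Pi\nabla f=\nabla f$.*

*(b) For every $j$,*
$$\|\nabla^j\Pi[Y_1,\dots,Y_j]\|\le C_j(\eta\sqrt n)^{-j}\prod_i|Y_i|,\qquad\sum_{e_1,\dots,e_j}|(\partial_{e_1}\cdots\partial_{e_j}\Pi)Y|^2\le C_j\eta^{-2j}|Y|^2.$$

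*(c) Let $X$ have independent, uniformly sub-Gaussian entries with $|\mathbb EX_{ab}|\le n^{-1/5}$ and $|\operatorname{Var}X_{ab}-t_a|\le n^{-1/5}$, for some $t_a\in[c,C]$. If $n^{-1/25}\le\eta=o(1)$, then $\max_e|\Pi E_e|^2\le C\eta$ with overwhelming probability.*

*Proof.* (a) At a diagonal matrix, sign changes of rows and columns show that $\nabla f$ is diagonal. By equivariance, $\nabla f(X)$ and $X$ are simultaneously diagonal in the singular bases of $X$. Hence $\widehat{\nabla f}$ commutes with $H$.

(b) The operator $\Pi$ is the average of the contractions $(1\pm\mathrm i\mathcal A/\eta)^{-1}$. Differentiate these resolvents and repeatedly use
$$\|\partial_Y\mathcal A\|\le2|Y|/\sqrt n,\qquad\sum_e|(\partial_e\mathcal A)M|^2\le4(1+d/n)|M|^2.$$
The same argument shows that both bounds in (b) persist under products and under bounded inverses.

(c) Let $G=(H-z)^{-1}$ with $z=x+\mathrm i\eta/2$. The spectral theorem and the semigroup property of the Poisson kernel give
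$$|\Pi E_e|^2\le\langle E_e,\Pi E_e\rangle\le\frac{2\eta}\pi\int\operatorname{Im}G_{aa}\operatorname{Im}G_{bb}\,dx.$$
Since $\|H\|\le C$ with overwhelming probability, it suffices to bound the integrand for bounded $x$. Put $\bar g=n^{-1}\sum_bG_{bb}$, the average over sample indices. Schur's formula and the Hanson–Wright inequality give
$$-G_{aa}^{-1}=z+t_a\bar g+O(n^{-1/5}/\eta),\qquad-G_{bb}^{-1}=z+\frac1n\sum_at_aG_{aa}+O(n^{-1/5}/\eta).$$
These hold uniformly in $x$ by a grid argument, and the errors are $O(\eta^4)$. The second main term does not depend on $b$, so $G_{bb}=\bar g+O(\eta^2)$. Since $\operatorname{Im}\bar g\ge c\eta$, we obtain $\operatorname{Im}G_{bb}\le2\operatorname{Im}\bar g$. The first formula gives $|G_{aa}|\le2/(t_a\operatorname{Im}\bar g)$. The integrand is thus at most $4/t_a$. ∎

**Lemma A.2.** *There is an absolute integer $J\ge k_0=750$ with the following property. Let $\eta=n^{-1/250}$, and let $X$ have independent entries, each with law $\mu_e$ or $\mu_e^{\eta^2}$. For a test function $f$ and a position $e$, let $\varphi(x)$ be the expectation of $f(X)$ with $X_e$ replaced by $x$. There is a polynomial $\varphi_0$ of degree less than $k_0$ such that*
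$$|\varphi(x)-\varphi_0(x)|\le C\big(n^{-3}+|x/\eta|^{k_0}\big)\qquad(x\in\mathbb R),$$
*uniformly in $f$, $e$ and the choice of laws.*

*Proof.* *Splitting.* Fix a small $h>0$. By (A.2), every entry law dominates $2\kappa\mu_e^h$ for a constant $\kappa>0$. We may therefore write
$$X=X^*+h^2\beta\circ g.$$
Here $\beta$ has independent ${\rm Bernoulli}(\kappa)$ entries, $g$ is a standard Gaussian matrix independent of $(\beta,X^*)$, and $X_e$ has law $\mu_e^h$ given $\beta_e=1$. Given either value of $\beta_e$, the first $J$ moments of $X_e$ are those of $\mu_e$.

*Sampling.* Let $\beta$ act by entrywise multiplication, and put $M=\Pi(\beta-\kappa)\Pi$. Let $M'$ be the same operator with $X$ replaced by a copy independent of $\beta$. Given $\beta$, entrywise replacement and Lemma A.1(b) yield
$$|\mathbb E\operatorname{tr}M^{2l}-\mathbb E\operatorname{tr}M'^{2l}|\le Cn^4(\eta\sqrt n)^{-J-1}.$$
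Given the copy, $M'=\sum_e(\beta_e-\kappa)v_ev_e^\top$ with $v_e=\Pi E_e$, and $\|\sum_e(v_ev_e^\top)^2\|\le\max_e|v_e|^2$. Symmetrization, the noncommutative Khintchine inequality and Lemma A.1(c) give $\mathbb E\operatorname{tr}M'^{2l}\le Cn^2\eta^l$. Choose first $l$ and then $J$ large. Markov's inequality gives
$$\mathbb P\{\|M\|>\eta^{1/4}\}\le Cn^{-A},\qquad A=3k_02^{k_0+1}.\tag{A.5}$$
From now on, set $\beta_e=0$ and $X_e=x\in[-1,1]$ at the distinguished position. With overwhelming probability, this changes $M$ by $O(\eta)$. Thus (A.5) remains true with $2\eta^{1/4}$ in place of $\eta^{1/4}$.

*Recovering the derivative.* Put $\Theta=\operatorname{tr}(2M/\kappa)^{3000}$, so that $\mathbb P\{\Theta\ge1/4\}\le Cn^{-A}$. Take a smooth cutoff $\theta$ equal to one on $[0,1/2]$ and zero on $[1,\infty)$, and define
$$\chi=\theta(2\Theta),\qquad V=\theta(\Theta)\,\beta\,\Pi(\kappa+M)^{-1}E_e.$$
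The inverse is bounded wherever $\Theta\le1$. By Lemma A.1(a), $\Pi\beta\nabla f=(\kappa+M)\nabla f$. On the support of $\chi$, it follows that
$$\partial_ef=\langle\nabla f,V\rangle=h^{-2}\langle\nabla_gf,V\rangle.$$

*Integration by parts.* Let $\nabla_g^*U=\langle g,U\rangle-\operatorname{div}_gU$, and set
$$G_0=\chi,\qquad G_{j+1}=\partial_xG_j+h^{-2}\nabla_g^*(G_jV).$$
Each $G_j$ vanishes outside the support of $\chi$. Gaussian integration by parts gives $\partial_x^j\mathbb E[f\chi]=\mathbb E[fG_j]$. Introduce the norms
$$\|G\|_{i,p}=\sup_{|x|\le1}\sum_{j+j'\le i}\eta^{j+j'}\big(\mathbb E|\partial_x^j\nabla_g^{j'}G|^p\big)^{1/p}.$$
On $\{\Theta<1/4\}$, Lemma A.1(b) bounds the derivatives of $\chi$ and $V$ of order $j$ by $C\eta^{-j}$ in Frobenius norm. Elsewhere they are at most $Cn^{3j}$, because every partial derivative of $\Theta$ is $O(n^2)$. By the choice of $A$, the norms of $\chi$ and $V$ are bounded for $i\le k_0$ and $p\le2^{k_0+1}$.

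Meyer's inequality states that $\nabla_g^*$ maps the Gaussian Sobolev space of order $i+1$ boundedly into that of order $i$, for $1<p<\infty$, with dimension-free constants (Nualart, 2006, Proposition 1.5.7). Apply it conditionally on $(\beta,X^*)$ and use Hölder's inequality. Within the stated range,
$$\|G_{j+1}\|_{i,p}\le C\eta^{-1}\|G_j\|_{i+1,2p}.$$
Hence $|\partial_x^j\mathbb E[f\chi]|\le C\eta^{-j}$ for $j\le k_0$. Also $|\varphi-\mathbb E[f\chi]|\le Cn^{-A}$ on $[-1,1]$. The Taylor polynomial of $\mathbb E[f\chi]$ at zero proves the claim for $|x|\le1$. For $|x|>1$, use $|\varphi|\le1$ and the bounds on its coefficients. ∎

**Lemma A.3.** *Let $y'-y$ be supported on disjoint groups of indices and have sum zero on each group. Suppose that, for each group $I$, all $y_j,y_j'$ with $j\in I$ lie in an interval of length $\omega\sqrt{\sharp I}$. Then $d_{\rm TV}(Q_y,Q_{y'})\le\sqrt2\,\omega|y'-y|/\tau$.*

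*Proof.* Let $f$ be a test function. At a point $\operatorname{diag}(x)$ with $x$ on the segment $[y,y']$, write $\nabla f_\tau=\operatorname{diag}(\Gamma)$. Differentiate the equivariance of the gradient under a simultaneous left and right rotation of the $(j,k)$ plane. This gives
$$\Gamma_j-\Gamma_k=(x_j-x_k)\nabla^2f_\tau[U_{jk},U_{jk}],\qquad U_{jk}=(E_{jk}+E_{kj})/\sqrt2.$$
The $U_{jk}$ are orthonormal, and Bessel's inequality for Hermite polynomials gives $|\nabla^2f_\tau|^2\le2/\tau^2$. If $\bar\Gamma_I$ is the average over $I$, then
$$\sum_I\sum_{j\in I}(\Gamma_j-\bar\Gamma_I)^2=\sum_I\frac1{\sharp I}\sum_{j<k\in I}(\Gamma_j-\Gamma_k)^2\le2\omega^2/\tau^2.$$
The derivative of $f_\tau$ along the segment is $\sum_I\sum_{j\in I}(\Gamma_j-\bar\Gamma_I)(y_j'-y_j)$. Apply Cauchy–Schwarz. ∎

In the remaining lemmas, $\tau\geq0$ is small and fixed. The function $\psi$, the bands and the edges are built from $p_k-\tau$ in place of $p_k$. By Assumption 2.3, the zeros of $\psi'$ remain simple. Moreover, $\tilde\lambda_j-\tau$ has the same position relative to the new bands as $\tilde\lambda_j$ has relative to the old ones.

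Call $W$ a *noise matrix* if its entries are independent, centered and uniformly sub-Gaussian, with variance $t_a=P_a-\tau$ in row $a$. For real $\alpha$ outside the closed bands with $x=\psi(\alpha)>0$, put
$$G=\begin{pmatrix}-xI&W/\sqrt n\\W^\top/\sqrt n&-I\end{pmatrix}^{-1},\qquad\bar G=\begin{pmatrix}\frac\alpha x(P-\tau-\alpha)^{-1}&0\\0&-\frac x\alpha I\end{pmatrix}.$$

**Lemma A.4** (Knowles and Yin, 2017, Sections 2.2 and 3.2; Bai and Silverstein, 1999, for the masses). *The deterministic spectral measure $\nu$ of $W^\top W/n$ satisfies*
$$\int\frac{\nu(dt)}{t-x}=-\frac1\alpha,\qquad n\nu((x,\infty))=n\wedge\sharp\{a:t_a>\alpha\}.$$
*Its support in $(0,\infty)$ is $\bigcup_l[v_l^-,v_l^+]$, where its density is comparable to the square root of the distance to the nearest edge.*

*Define $\zeta_j$ by $n\nu((\zeta_j,\infty))=j-1/2$, and put $\mathcal I_l=\{j:\zeta_j\in[v_l^-,v_l^+]\}$. For $j\in\mathcal I_l$, let $\hat\jmath$ be one plus its distance to the nearer end of $\mathcal I_l$. Every noise matrix has the following properties.*

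*(a) Rigidity: for each $\varepsilon>0$, with overwhelming probability, $|s_j(W)^2/n-\zeta_j|\le n^{\varepsilon-2/3}\hat\jmath^{-1/3}$ for all $j\le d\wedge n$.*

*(b) If $x\in[c,C]$ is at distance at least $cn^{-1/2}$ from the support, then $u^\top(G-\bar G)v=o_P(1)$ for deterministic unit vectors $u,v$.*

The regularity required by Knowles and Yin holds by their Example 2.8. Their function $f(y)$ is $\psi(-1/y)$, and its critical points are nondegenerate. The edges are distinct because $\psi$ increases on the gaps and
$$\frac{v_l^+-v_l^-}{\alpha_l^+-\alpha_l^-}=1-\frac1n\sum_a\frac{t_a^2}{(\alpha_l^+-t_a)(\alpha_l^--t_a)}>0$$
by Cauchy–Schwarz. At a critical point, $\psi(\alpha)=\alpha^2n^{-1}\sum_at_a/(\alpha-t_a)^2$, which is positive since $\gamma\ne1$.

**Lemma A.5.** *If $x\in[c,C]$ stays at a fixed positive distance from the support, then $u^\top(G-\bar G)v=O_P(n^{-1/2})$ for deterministic unit vectors $u,v$.*

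*Proof.* Replace $x$ by $z=x+\mathrm i/n$ in $G$. Then $\|G\|\le Cn$ always. With overwhelming probability, $\|G\|\le C$ and the replacement changes $G$ by $O(1/n)$. Exceptional events are therefore negligible below. Put
$$\Psi=\sqrt n\operatorname{Re}u^\top(G-\bar G)v,\qquad y_i=|(Gu)_i|+|(Gv)_i|.$$
We have $\sum_iy_i^2\le C$ and
$$|\partial_e\Psi|\le Cy_ay_b,\qquad|\partial_e^j\Psi|\le Cn^{(1-j)/2}(y_a+y_b)^2\quad(j=2,3).$$

First let $W$ be Gaussian. The Poincaré inequality gives $\operatorname{Var}\Psi\le C$, and sign symmetry makes $\mathbb EG$ diagonal. Exchangeability of the columns and rigidity give $\mathbb EG_{bb}=\bar G_{bb}+O(n^{-1/2})$. Schur's formula and the variance bound for a quadratic form then give the same estimate for $\mathbb EG_{aa}$. Thus $\mathbb E|\Psi|\le C$.

For general $W$, put $\Phi=\sqrt{1+\Psi^2}$ and $S_e=y_a^2y_b^2+n^{-1}(y_a+y_b)^2$. Then $|\partial_e^3\Phi|\le CS_e$ and $\sum_eS_e\le C$. By the resolvent identity, changing entry $e$ by $w$, with $|w|\le\log n$, multiplies $S_e$ by at most $C(1+w^2)$.

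Interpolate by making each entry independently Gaussian with probability $\theta\in[0,1]$. The first two moments agree. Taylor expansion at zero therefore gives
$$|\partial_\theta\mathbb E\Phi|\le C\sum_e\mathbb ES_e^{(0)}+o(1),$$
where $S_e^{(0)}$ is evaluated with entry $e$ set to zero. This quantity is independent of that entry, which is bounded by a constant with probability at least $1/2$. Hence $\sum_e\mathbb ES_e^{(0)}\le C\sum_e\mathbb ES_e+o(1)\le C$. It follows that $\mathbb E\Phi\le C$ for $W$ as well. ∎

**Lemma A.6.** *The following estimates hold uniformly in $j\le d\wedge n$, for both $\widetilde X$ and $X^\tau$. If $\tilde\lambda_j-\tau$ is in band $l$, then $s_j^2/n$ is within $O_P(n^{-1/2})$ of $[v_l^-,v_l^+]$. If it is outside the bands, then $s_j^2/n=\psi(\tilde\lambda_j-\tau)+O_P(n^{-1/2})$.*

*Proof.* By (A.3), it suffices to treat $\widetilde X$. The number of eigenvalues of $\widetilde X\widetilde X^\top/n$ above $x=\psi(\alpha)$ equals the number $n_+$ of positive eigenvalues of $G^{-1}+\mathcal C$, where
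$$\mathcal C=\begin{pmatrix}x(I-D^{-2})&D^{-1}P\Lambda F/\sqrt n\\(D^{-1}P\Lambda F)^\top/\sqrt n&0\end{pmatrix}.$$
Let $\mathcal W_1$ be spanned by the coordinate vectors in $\mathcal R$ and the restrictions of the columns of $\Lambda$ to the $K$ blocks. Let $\mathcal W$ be its direct sum with the row space of $F$. This space has bounded dimension, contains the range of $\mathcal C$, and is invariant under $\bar G$. Write subscripts for compressions. Additivity of inertia under Schur complements gives
$$n_+(G^{-1}+\mathcal C)-n_+(G^{-1})=n_+\big((G_{\mathcal W})^{-1}+\mathcal C_{\mathcal W}\big)-n_+\big((G_{\mathcal W})^{-1}\big).\tag{A.6}$$

A further Schur complement shows that $(\bar G_{\mathcal W})^{-1}+\mathcal C_{\mathcal W}$ is congruent to
$$\frac x\alpha\big(T-\tau-\alpha+O(n^{-1/2})\big)_{\mathcal W_1}\ \oplus\ \Big(-\frac\alpha xI\Big).$$
The error comes from $FF^\top/n-I$. For the values of $\alpha$ used below, the congruence and its inverse are bounded. Suppose that
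$$\|G_{\mathcal W}-\bar G_{\mathcal W}\|+n^{-1/2}\le c\operatorname{dist}\big(\alpha,\operatorname{Spec}(T-\tau)\big)\tag{A.7}$$
for a small constant $c$. We may then replace $G$ by $\bar G$ on the right of (A.6). That side equals $\sharp\{j:\tilde\lambda_j-\tau>\alpha\}-\sharp\{a:t_a>\alpha\}$ if $\alpha>0$, and zero if $\alpha<0$. Lemma A.4 evaluates $n_+(G^{-1})$, so
$$\sharp\{j:s_j(\widetilde X)^2/n>\psi(\alpha)\}=n\wedge\sharp\{j:\tilde\lambda_j-\tau>\alpha\}.$$

First take $\alpha=\alpha_l^\pm\pm n^{-1/4}$. Then $|\psi(\alpha)-v_l^\pm|\asymp n^{-1/2}$, and (A.7) follows from Lemma A.4(b) and Assumption 2.3. This proves the assertion for bands.

There are boundedly many outliers. On either side of each one, choose $\alpha$ within $CAn^{-1/2}$ of it and at distance at least $An^{-1/2}$ from $\operatorname{Spec}(T-\tau)$. By Lemma A.5, (A.7) holds with probability arbitrarily close to one when $A$ is large. This proves the assertion for outliers. ∎

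**Lemma A.7.** *Let $Y$ and $Y^0$ be noise matrices such that the pairs $(Y_e,Y_e^0)$ are independent and $|Y_e-Y_e^0|\le C|m_e|(1+|Y_e^0|)$, where $m$ satisfies (A.1). With probability tending to one,*
$$\max_i\Big|\sum_{j\le i}\big(s_j(Y)-s_j(Y^0)\big)\Big|\le n^{1/2-1/70}.$$

*Proof.* Put $H=\widehat Y/\sqrt n$ and $H^0=\widehat{Y^0}/\sqrt n$. For $|t|\ge c$, let $\Phi(Y)=\operatorname{tr}e^{\mathrm itH}$ and $\Xi_t=\Phi(Y)-\Phi(Y^0)$. Duhamel's formula gives $|\partial_e^j\Phi|\le C|t|^jn^{-j/2}$.

*The mean.* Interpolate by choosing each entry independently from $Y$ or $Y^0$, and expand to fourth order at zero. The first two moments agree, and the next two differ by $O(|m_e|)$. Since $\sum_e|m_e|\le Cn^{3/2}$, the fourth-order terms and the remainders total $O(|t|^5n^{-1/2})$. At the same cost, we may evaluate the third derivatives at the interpolated matrix itself.

In Duhamel's formula, $\partial_e^3\Phi$ is $O(|t|^3n^{-3/2})$ times an average of products of three entries of matrices $e^{\mathrm iuH}$. By parity, each product contains an $(a,b)$ entry. Unitarity gives
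$$\sum_e|m_e|\,|(e^{\mathrm iuH})_{ab}|\le|m|\sqrt d\le Cn.$$
Hence $|\mathbb E\Xi_t|\le C|t|^5n^{-1/2}$.

*The variance.* With overwhelming probability, $\|H-H^0\|\le Cn^{-1/5}$. On that event,
$$|\nabla\Phi|\le C|t|,\qquad|\nabla\Phi(Y)-\nabla\Phi(Y^0)|\le Ct^2n^{-1/5},\qquad|\partial_e^2\Phi(Y)-\partial_e^2\Phi(Y^0)|\le C|t|^3n^{-6/5}.$$
Resample one pair $(Y_e,Y_e^0)$. With overwhelming probability, its two increments are $O(\log n)$ and differ by $O(n^{-1/5}\log n)$. A second-order Taylor expansion and the Efron–Stein inequality give $\operatorname{Var}\Xi_t\le Ct^6n^{-1/3}$. Altogether, $\mathbb E|\Xi_t|\le C|t|^5n^{-1/6}$.

*Partial sums.* Let $U(y)=\operatorname{tr}(H-y)_+-\operatorname{tr}(H^0-y)_+$. Both matrices have trace zero. By rigidity, with overwhelming probability, $U$ is supported inside a fixed interval $(-C_0,C_0)$ and $|U'|\le n^{1/1000}$.

Expand $U$ in a Fourier series on this interval. Its coefficient at a frequency $t\ne0$ has modulus $O(|\Xi_t|/t^2)$. Since $U(C_0)=0$, the constant coefficient is bounded by the sum of the others. Using Parseval's identity for the high frequencies, we obtain
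$$\sup|U|\le C\sum_{0<|t|\le n^{1/30}}\frac{|\Xi_t|}{t^2}+Cn^{1/1000-1/60}=o_P(n^{-1/70}).$$
The result follows from the identity $n^{-1/2}\sum_{j\le i}s_j(Y)=\min_{y\ge0}\{iy+\operatorname{tr}(H-y)_+\}$ and its counterpart for $Y^0$. ∎
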